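\documentclass[runningheads,11pt,a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Differentially-Private Release of the Whole Logistic Likelihood: A Threshold at $\pi$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Differentially-Private Release of the Logistic Likelihood}
\institute{}
\maketitle

\begin{abstract}
Yu, Rybar, Uhler and Fienberg fit a penalized logistic regression privately and spend further privacy budget on choosing the penalty. We ask whether the logistic loss itself can be published at the accuracy of a single fit, so that every penalty can be tried for free. For covariates in the unit ball and coefficients of norm at most $R$, the answer changes at $R=\pi$. Below $\pi$ it can be done. Above $\pi$ every mechanism loses a power of the sample size $n$, already in dimension $O(\log n)$. For every $R$ we show that the optimal error is $n^{-b(R)+o(1)}$, up to polynomial factors in the dimension, and we characterize $b(R)$. This exponent always exceeds the value $1/2$ given by private multiplicative weights. It also governs the simultaneous release of the fits for all $1$-strongly convex penalties.
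\end{abstract}

\section{Introduction}

\subsection{Background on penalized regression for genetic data}
Aggregate statistics from a genome-wide association study (GWAS) can reveal who took part in it \cite{Homer}. Yu et al.~\cite{Yu} therefore developed a private version of the penalized logistic regression used to relate a disease to several single nucleotide polymorphisms (SNPs). They add a random linear term to the objective \cite{CMS,KST} and choose among a list of convex penalties by extending the validation procedure of \cite{CV}.

Such a procedure releases one model, as do later selection methods \cite{LT}. An analyst who prefers another penalty or another subset of SNPs must return to the data. It would be more useful to publish the perturbed objective itself. A linear perturbation does not allow this, because it leaves the Hessian exposed. This raises our question: \emph{how much more does it cost to publish the logistic objective than to publish its minimizer?}

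\subsection{Differentially private methods for releasing functions}
Zhang et al.~\cite{Zhang} perturb a quadratic Taylor approximation of the logistic loss, which leaves a bias that does not vanish with $n$. Hall et al.~\cite{HRW} release functions in a reproducing kernel Hilbert space by adding a Gaussian process. The Bernstein mechanism \cite{AR} handles smooth functions in fixed dimension, using a grid of size exponential in the dimension. For arbitrary $R$, the best guarantee we know of that is polynomial in the dimension has order $n^{-1/2}$. It comes from private multiplicative weights \cite{HR}, which Ullman \cite{Ullman} extended to families of convex programs. Kasiviswanathan et al.~\cite{KRS} proved reconstruction bounds for collections of logistic fits.

For general linear queries, the optimal mean squared error is determined up to logarithmic factors by a spectral quantity \cite{NTZ,Nikolov}. Nikolov et al.~\cite{NTU} treat the maximum error through hereditary discrepancy. We prove the version of this reduction that we need and claim no novelty for it. Our contribution is to determine the growth rate of the spectral quantity for the logistic loss, over all designs in all dimensions.

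In Section~\ref{s2} we state the optimal rate. In Section~\ref{s3} we give an explicit perturbation for $R<\pi$ and describe the rate beyond the threshold. Section~\ref{s4} transfers the results to penalized fits, and Section~\ref{s5} considers genotype data. Proofs are in the appendix.

\section{Differentially-private release of the logistic loss}\label{s2}

A record $(x,y)$, with $x\in\mathbb{R}^s$, $\norm{x}_2\le1$ and $y=\pm1$, enters the loss only through $z=yx$. We therefore regard a data set $D$ as $n$ points of the unit ball. We write $D\sim D'$ if one is obtained from the other by replacing a record.

\begin{definition}[differential privacy]
A mechanism $\mathcal K$ is $(\epsilon,\delta)$-differentially private if $\mathbb P(\mathcal K(D)\in O)\le e^\epsilon\,\mathbb P(\mathcal K(D')\in O)+\delta$ for every event $O$ and every pair $D\sim D'$.
\end{definition}

Throughout, $0<\epsilon\le1$, $0<\delta\le\epsilon/10$ and $\epsilon n\ge2$. Constants $C_R$ depend only on $R$. Let $\Theta_R=\{\theta\in\mathbb R^s:\norm\theta_2\le R\}$ and
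\[
f(t)=\log(1+e^{-t})-\log2,\qquad L_D(\theta)=\frac1n\sum_{z\in D}f(\theta^Tz).
\]
We study
\[
\cE=\inf_{\hat L}\ \sup_D\ \E\sup_{\theta\in\Theta_R}|\hat L(\theta)-L_D(\theta)|,
\]
where the infimum is over $(\epsilon,\delta)$-differentially private mechanisms that output a function $\hat L$ on $\Theta_R$.

The answer involves a function $\Gamma$ that depends on neither the loss nor the privacy parameters. A \emph{configuration} consists of two lists $u_1,\dots,u_{n_1}$ and $z_1,\dots,z_{n_2}$ in the unit ball of a Euclidean space of any dimension. For a function $g(t)$, it defines the matrix
\[
[g]=\big(g(u_i^Tz_j)\big)_{i,j}\big/\sqrt{n_1n_2}.
\]
We denote singular values by $\sigma_1\ge\sigma_2\ge\cdots$, and we write $\norm A_{(b)}=(\sum_l\sigma_l(A)^{1/b})^b$ for the Schatten norm of index $1/b$.

\begin{definition}[growth rate]
For $b\in[1/2,1]$, let $\Gamma(b)$ be the supremum of $\omega^{-1}\log\norm{[e^{\ii\omega t}]}_{(b)}$ over all $\omega>0$ and all configurations.
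\end{definition}

\begin{proposition}\label{pG}
The function $\Gamma$ is a continuous, strictly increasing bijection from $[1/2,1]$ to $[0,1]$. With $p=1/b$,
\[
\Gamma_-(b):=\sup_{0<v\le\pi/4}\frac{\log(\cos^pv+\sin^pv)}{pv}\ \le\ \Gamma(b)\ \le\ \sup_{0<u\le1}\frac{u^{p-1}-u}{1+u^p}=:\Gamma_+(b).
\]
\end{proposition}
\begin{proof} See \ref{aG}. \qed\end{proof}

The upper bound is a speed limit for R\'enyi entanglement of the kind proved by Kim et al.~\cite{Kim}. We derive the explicit form needed here.

\begin{theorem}\label{main}
Let $b(R)=1$ for $0<R\le\pi$, and let $b(R)=\Gamma^{-1}(\pi/R)\in(1/2,1)$ for $R>\pi$.
\begin{enumerate}
\item[(i)] There is an absolute constant $C_0$ such that
\[
\cE\le C_R\,\{s\log(n/\delta)\}^{C_0}\,(\epsilon n)^{-b(R)}.
\]
\item[(ii)] For every $\eta>0$ there are $c,C>0$, depending only on $R$ and $\eta$, such that
\[
\cE\ge c\,(\epsilon n)^{-b(R)-\eta}\qquad\text{whenever } s\ge C\log(\epsilon n).
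\]
\end{enumerate}
\end{theorem}
\begin{proof} See \ref{aU} and \ref{aL}. \qed\end{proof}

In particular, $\cE=n^{-b(R)+o(1)}$ if $\epsilon$ is fixed, $s\log(1/\delta)=n^{o(1)}$ and $s/\log n\to\infty$.

The constant $\pi$ enters through the identity
\begin{equation}\label{levy}
f(t)=-\frac t2+\int_0^\infty(1-\cos\omega t)\,\Pi(d\omega),\qquad \Pi(d\omega)=\frac{d\omega}{\omega\sinh\pi\omega}.
\end{equation}
It follows from $f(t)=-t/2+\log\cosh(t/2)$ by integrating the classical formula $\int_0^\infty\sin(\omega t)/\sinh(\pi\omega)\,d\omega=\frac12\tanh(t/2)$. On $\Theta_R$, frequency $\omega$ has Schatten norm up to $e^{R\Gamma(b)\omega}$, and it carries weight about $e^{-\pi\omega}$. The two balance at $b(R)$. For the lower bound we must rule out cancellation between frequencies. We do this by pairing a configuration with its mirror image, after which all frequencies contribute with the same sign.

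\section{Perturbation noise below the threshold}\label{s3}

For $R<\pi$ the mechanism is simple. It applies the Gaussian process method of \cite{HRW} to the whole Taylor series that \cite{Zhang} truncates. The first term of the noise is the usual linear perturbation.

\begin{algorithm}[h]
\caption{Objective Perturbation of All Orders}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data set $D$; radius $R<\pi$; privacy parameters $\epsilon,\delta$.
\STATE Draw tensors $g_j\in(\mathbb R^s)^{\otimes j}$, $j\ge1$, with independent $\mathcal N(0,1)$ entries.
\RETURN the function
\[
\hat L(\theta)=L_D(\theta)+\frac{4\sqrt{2\log(2/\delta)}}{\epsilon n\sqrt{1-R/\pi}}\sum_{j\ge1}\frac{\langle g_j,\theta^{\otimes j}\rangle}{(\pi R)^{j/2}},\qquad\theta\in\Theta_R.
\]
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{pA}
Algorithm~\ref{alg} is $(\epsilon,\delta)$-differentially private, and
\[
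\E\sup_{\Theta_R}\Big(|\hat L-L_D|+\big\|\nabla\hat L-\nabla L_D\big\|_2\Big)\le C_R\frac{\sqrt{s\log(2/\delta)}}{\epsilon n}.
\]
\end{proposition}
\begin{proof} See \ref{aA}. \qed\end{proof}

\subsection{Comparison of the rates on the two sides of the threshold}
A single fit with a $1$-strongly convex penalty has sensitivity at most $2/n$ \cite{CMS,Yu}. Gaussian noise therefore releases it with error $O(\sqrt{s\log(2/\delta)}/(\epsilon n))$ for \emph{every} $R$. Algorithm~\ref{alg} attains this order for the entire loss. For $R>\pi$, Theorem~\ref{main} excludes the rate $1/n$, even if any polynomial factor in $s$ is allowed.

The two bounds of Proposition~\ref{pG} agree to first order at the threshold. Let $p=1+\eta$ with $\eta\downarrow0$. Then
\[
\Gamma_+\le\sup_u(u^\eta-u)=(1-\eta)\eta^{\eta/(1-\eta)}\le\eta^\eta,
\]
while $v=\eta$ gives $\Gamma_-\ge\eta^\eta-O(\eta)$. Hence $\Gamma=1-\eta\log(1/\eta)+O(\eta)$, and
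\[
1-b\big(\pi(1+h)\big)\sim\frac h{\log(1/h)}\qquad(h\downarrow0).
\]
For $p=2-\eta$ we have $\Gamma_+=O(\eta)$, and $v=\pi/4$ gives $\Gamma_-\ge\eta\log(2)/\pi$. Thus $b(R)-1/2$ has order $1/R$ as $R\to\infty$. In between, the radius with a given exponent $b<1$ lies in $[\pi/\Gamma_+(b),\pi/\Gamma_-(b)]$. Numerical evaluation gives the following ranges.
\begin{center}
\begin{tabular}{l|c|c|c}
exponent $b(R)$\ &\ $0.9$\ &\ $0.8$\ &\ $2/3$\\\hline
radius $R$ &\ 4.8--5.1\ &\ 7.1--7.7\ &\ 13.8--15.7
\end{tabular}
\end{center}

\section{Application to penalized logistic regression}\label{s4}

For any penalty $r$, a minimizer of $\hat L+r$ over $\Theta_R$ minimizes $L_D+r$ to within $2\sup|\hat L-L_D|$. This covers all elastic nets and all subsets of variables at once. Releasing the loss of a validation set in the same way scores any number of candidates, with no stability condition.

The same exponent governs the coefficients. Let $\theta_D(r)$ minimize $L_D+r$ over $\Theta_R$, and define
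\[
\cF=\inf_{\hat\theta}\ \sup_D\ \E\sup_r\big\|\hat\theta(r)-\theta_D(r)\big\|_2.
\]
Here $r$ ranges over the continuous $1$-strongly convex functions on $\Theta_R$. The infimum is over $(\epsilon,\delta)$-differentially private mechanisms that output a rule $r\mapsto\hat\theta(r)$.

\begin{theorem}\label{fits}
We have $\cE/(3R+4)\le\cF\le C_R\,\cE\log^2n$. If $R<\pi$, then also $\cF\le C_R\sqrt{s\log(2/\delta)}/(\epsilon n)$.
\end{theorem}
\begin{proof} See \ref{aF}. \qed\end{proof}

The lower bound uses only the ridge penalties $\frac12\norm{\theta-v}_2^2$, which shrink towards a prior estimate $v$. It makes no claim about smaller families, such as one regularization path.

\section{Application to genotype data}\label{s5}

Code a genotype $g\in\{0,1,2\}^s$ as $x=(g-\mathbf1)/\sqrt s$. The per-allele log odds ratios are then $\theta/\sqrt s$, and $\norm\theta_2<\pi$ says that their root mean square is below $\pi/s$.

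The threshold persists on such data. If the construction in \ref{aL} is started from the two lists $(1,-1)$ and $(1,-1)$, all its records lie in $\{-1,0,1\}^s/\sqrt s$. Hence, for any $b<1$ with $\Gamma_-(b)>\pi/R$, the error is at least $(\epsilon n)^{-b-o(1)}$ on genotypes with a suitable number $s=O(\log(\epsilon n))$ of SNPs. Such a $b$ exists for every $R>\pi$.

A lasso constraint behaves differently. For unscaled genotypes, no positive $\ell_1$ radius allows an exponent better than $1/2$.

\begin{proposition}\label{pL}
Fix $R>0$. Let the records lie in $\{-1,0,1\}^s$, and replace $\Theta_R$ by $\{\norm\theta_1\le R\}$. If $\epsilon n\to\infty$ and $s\ge\log^2(\epsilon n)$, then the optimal error is at least $(\epsilon n)^{-1/2-o(1)}$.
\end{proposition}
\begin{proof} See \ref{a1}. \qed\end{proof}

\section{Conclusions}

For $R<\pi$, a curator can publish the entire logistic loss with the same order of error as one penalized fit. For $R>\pi$ this is impossible, and the optimal exponent $b(R)$ decreases continuously from $1$ towards $1/2$.

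Three questions remain. We have close bounds on $\Gamma$ but no closed form. Our upper bounds need $\delta>0$, whereas the lower bounds also apply to the pure privacy used in \cite{Yu}. Finally, we have not addressed running time, and the mechanism for $R\ge\pi$ works on a net of size exponential in $s$.

\appendix
\section{Proofs}

We use two facts about configurations. First, repeating entries of the lists produces the nonzero singular values of $(\sqrt{\mu_i\nu_j}\,g(u_i^Tz_j))_{i,j}$ for any rational probability vectors $\mu,\nu$. By continuity, a Schatten bound that holds for all configurations holds for all weights. Second,
\begin{equation}\label{mono}
\norm{[t^j]}_{(b)}\le\norm{[t^j]}_{(1)}\le1\qquad(j\ge0).
\end{equation}
Indeed, $(u^Tz)^j=\langle u^{\otimes j},z^{\otimes j}\rangle$ writes $[t^j]$ as a product of two matrices of Frobenius norm at most one.

\subsection{Proof of Proposition \ref{pG}}\label{aG}
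If both lists are $(1,-1)$, then $[e^{\ii vt}]$ has singular values $|\cos v|$ and $|\sin v|$. This proves the lower bound.

For the upper bound let $1<p\le2$, and repeat entries so that $E(\omega)=[e^{\ii\omega t}]$ is square. Let $A_j$ and $B_j$ be the diagonal matrices of the $j$th coordinates of the two lists. Then
\[
E'=\ii\sum_jA_jEB_j,\qquad\sum_jA_j^2\preceq I,\qquad\sum_jB_j^2\preceq I.
\]
At a given $\omega$, take a singular value decomposition $E=U\Sigma V^*$, and put $\tilde A_j=U^*A_jU$ and $\tilde B_j=V^*B_jV$. The map $E\mapsto\sum_l\sigma_l^p$ is differentiable with gradient $pU\Sigma^{p-1}V^*$. Hence $F(\omega)=\sum_l\sigma_l(E(\omega))^p$ satisfies
\[
F'=-p\sum_{k,l}\sigma_k^{p-1}\sigma_l\,G_{kl},\qquad G_{kl}=\operatorname{Im}\sum_j(\tilde A_j)_{kl}(\tilde B_j)_{lk}.
\]
Since $\tilde A_j$ and $\tilde B_j$ are Hermitian, $G$ is antisymmetric. By Cauchy--Schwarz,
\[
\sum_l|G_{kl}|\le\Big(\sum_j\tilde A_j^2\Big)_{kk}^{1/2}\Big(\sum_j\tilde B_j^2\Big)_{kk}^{1/2}\le1.
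\]
Therefore
\[
F'\le\frac p2\sum_{k,l}|G_{kl}|\,\big|\sigma_k^{p-1}\sigma_l-\sigma_l^{p-1}\sigma_k\big|
\le\frac{p\Gamma_+}2\sum_{k,l}|G_{kl}|(\sigma_k^p+\sigma_l^p)\le p\Gamma_+F.
\]
As $F(0)=1$, we obtain $\norm{E(\omega)}_{(b)}\le e^{\Gamma_+(b)\omega}\le e^\omega$. Letting $p\downarrow1$ covers $b=1$, where $\Gamma_+=1$.

The two bounds give $\Gamma(1/2)=0$, $\Gamma(1)=1$, and $\Gamma(b)>0$ for $b>1/2$. By H\"older's inequality, $b\mapsto\log\norm E_{(b)}$ is convex. So $\Gamma$ is finite, convex and lower semicontinuous on a closed interval, and hence continuous. A convex function that vanishes at the left endpoint and is positive afterwards is strictly increasing. \qed

\subsection{Proof of Theorem \ref{main}(i)}\label{aU}
For a subset $S$ of a finite universe $X$, let $D(S)$ be the number of records in $S$. In the next two lemmas, $\epsilon_0\in(0,1]$ and $\delta_0,\beta\in(0,1)$.

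\begin{lemma}[{\cite[Theorem 3.1]{PREM}}]\label{prem}
Let $\mathcal S$ be a family of subsets of $X$ and let $\zeta\in(0,1/2)$. There is an $(\epsilon_0,\delta_0)$-differentially private mechanism that, with probability at least $1-\beta$, estimates every $D(S)$, $S\in\mathcal S$, to within $\zeta D(S)+P/(\zeta\epsilon_0)$. Here $P$ is polylogarithmic in $n,|X|,|\mathcal S|,1/\zeta,1/\epsilon_0,1/\delta_0,1/\beta$.
\end{lemma}

The following lemma is a form of thresholding with deletion \cite{Gupta,KMS,PREM}.

\begin{lemma}\label{scan}
Let $\nu$ be a probability measure on $X$, and let $S_1,\dots,S_J\subset H_0\subset X$. There is an $(\epsilon_0,\delta_0)$-differentially private choice of $H\subset H_0$ such that, with probability at least $1-\beta$,
\[
\nu(H_0\setminus H)\le\tfrac14,\qquad D(S_i\cap H)\le4n\nu(S_i)+2\Delta\quad\text{for all }i,
\]
where $\Delta=3\epsilon_0^{-1}\log(6/\delta_0)\log(J/\beta)$.
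\end{lemma}
\begin{proof}
Let $\kappa=\epsilon_0/(3\log(6/\delta_0))$. For $i=1,\dots,J$, flag step $i$ with odds
\[
o_i=\exp\{\kappa(D(S_i\cap H_{i-1})-4n\nu(S_i)-\Delta)\}.
\]
Put $H_i=H_{i-1}\setminus S_i$ if the step is flagged, and $H_i=H_{i-1}$ otherwise. Output $H=H_J$.

With probability at least $1-\beta$, every flagged count is at least $4n\nu(S_i)$ and every unflagged count is at most $4n\nu(S_i)+2\Delta$. Flagged steps count disjoint sets of records, so their values $\nu(S_i)$ sum to at most $1/4$. This proves both inequalities.

For privacy, keep the parameter $n$ fixed and compare a data set $D_0$ with $D_0\cup\{z\}$. Call step $i$ live if $z\in S_i\cap H_{i-1}$. Adding $z$ multiplies the odds by $e^\kappa$ at live steps and changes nothing else. At most one live step is flagged, so adding $z$ increases the probability of any transcript by a factor of at most $e^\kappa$.

In the other direction, $1+e^\kappa o\le(1+o)^{e^\kappa}$. Hence adding $z$ decreases the probability of a transcript by a factor of at most $Z^{e^\kappa-1}$, where $Z$ is the product of $1+o_i$ over the unflagged live steps, computed for $D_0$. Under $D_0$, the running product, set to zero after a live flag, is a nonnegative martingale of mean one. By the maximal inequality, $Z>2/\delta_0$ has probability at most $\delta_0/2$. For every event $O$ we conclude that
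\[
\mathbb P_{D_0\cup\{z'\}}(O)\le e^\kappa\,\mathbb P_{D_0}(O)\le e^\kappa\big\{(2/\delta_0)^{2\kappa}\,\mathbb P_{D_0\cup\{z\}}(O)+\delta_0/2\big\}.
\]
By the choice of $\kappa$, this is at most $e^{\epsilon_0}\mathbb P_{D_0\cup\{z\}}(O)+\delta_0$. \qed
\end{proof}

The next lemma splits the queries spectrally, as in \cite{NTZ,Nikolov}.

\begin{lemma}\label{work}
Let $Q$ and $X$ be finite, $W:Q\times X\to\mathbb R$, and $b\in[1/2,1]$. Suppose that $\norm{(\sqrt{\mu_u\nu_z}\,W(u,z))_{u,z}}_{(b)}\le M$ for all probability vectors $\mu,\nu$. Then the averages $\frac1n\sum_{z\in D}W(u,z)$, $u\in Q$, can be released with $(\epsilon,\delta)$-differential privacy and expected maximum error at most $PM(\epsilon n)^{-b}$. Here $P$ is polylogarithmic in $n|Q||X|/\delta$, with absolute constants.
\end{lemma}
\begin{proof}
Scale so that $M=1/2$. Point masses then show that $|W|\le1/2$. Let $p=1/b$, $k=\lfloor\epsilon n\rfloor$ and $\tau=k^{-b}$. The value of $P$ may change from line to line.

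We describe one round. It takes a public nonempty set $Y\subset X$, chooses $H\subset Y$ with $|H|\ge|Y|/2$, and estimates all the sums $\sum_{z\in D\cap H}W(u,z)$ to within $Pn\tau$.

\emph{Splitting the queries.} Let $\nu$ be uniform on $Y$, and let $w_u=W(u,\cdot)\in L_2(\nu)$. Put $A_\mu=\sum_u\mu_u\,w_u\otimes w_u+\xi I$, with $\xi>0$ so small that $\tr A_\mu^{p/2}\le1$ for all $\mu$. Choose $\mu$ to maximize this trace. Let $A_\mu$ have eigenvalues $\lambda_l^2$, with $\lambda_l>0$, and orthonormal eigenfunctions $e_l$. The derivative of the trace towards the point mass at $u$ is nonpositive, so
\begin{equation}\label{foc}
\sum_l\lambda_l^{p-2}\langle w_u,e_l\rangle^2\le\sum_l\lambda_l^p\le1\qquad\text{for every }u\in Q.
\end{equation}
Using only the indices with $\lambda_l>\tau$, define
\[
a_u=\big(\lambda_l^{p/2-1}\langle w_u,e_l\rangle\big)_l,\qquad\psi(z)=\big(\lambda_l^{1-p/2}e_l(z)\big)_l,\qquad N_u=w_u-a_u^T\psi.
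\]
From \eqref{foc} and $\tau^{-p}=k$ we get
\[
\norm{a_u}_2\le1,\qquad\E_\nu\norm\psi_2^2\le\tau^{2-2p}=(k\tau)^2,\qquad\E_\nu N_u^2\le\tau^{2-p}=k\tau^2.
\]
Thus $H_0=\{z\in Y:\norm{\psi(z)}_2\le2k\tau\}$ has $\nu(H_0)\ge3/4$. Since $k\tau\ge1$, we have $|N_u|\le3k\tau$ on $H_0$. For $1\le j\le3k$, let $S^\pm_{u,j}=\{z\in H_0:\pm N_u(z)\ge j\tau\}$. Then $\nu(S^\pm_{u,j})\le k/j^2$, and
\begin{equation}\label{layer}
\Big|N_u-\tau\sum_j\big(\mathbf1_{S^+_{u,j}}-\mathbf1_{S^-_{u,j}}\big)\Big|\le\tau\qquad\text{on }H_0.
\end{equation}
The data have not been used so far.

\emph{Using the data.} Apply Lemma~\ref{scan} to the sets $S^\pm_{u,j}$. It gives $H$ with $\nu(H)\ge1/2$ and
\[
D(S^\pm_{u,j}\cap H)\le4nk/j^2+P/\epsilon\le Pnk/j^2,
\]
because $1/\epsilon\le n/k\le9nk/j^2$.

Next apply Lemma~\ref{prem} to the sets $S^\pm_{u,j}\cap H$, once for each power of two $\zeta\in(1/(24k),1/4]$. At level $j$, use the run with $j/(24k)<\zeta\le j/(12k)$. Its error is at most
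\[
\zeta Pnk/j^2+P/(\zeta\epsilon)\le Pn/j.
\]
Summing over $j$ in \eqref{layer} estimates $\sum_{z\in D\cap H}N_u(z)$ to within $Pn\tau$.

Finally, release $\sum_{z\in D\cap H}\psi(z)$ by the Gaussian mechanism. Its $\ell_2$ sensitivity is at most $4k\tau$. By a union bound, the inner products with all the $a_u$ have error at most $Pk\tau/\epsilon\le Pn\tau$. This completes the round.

\emph{Combining the rounds.} Start from $Y=X$, and replace $Y$ by $Y\setminus H$ after each round. Stop when $Y$ is empty, or after $\lfloor\log_2|X|\rfloor+1$ rounds. There are polylogarithmically many calls to private mechanisms. Divide $\epsilon$, $\delta$ and a total failure probability $1/n$ equally among them, so that privacy follows by composition. If no call fails, the sets $H$ partition $X$. Add the estimates, divide by $n$, and clip to $[-1/2,1/2]$. The expected maximum error is at most $P\tau+1/n$, and $1/n\le\tau\le2(\epsilon n)^{-b}$. \qed
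\end{proof}

\begin{proof}[of Theorem \ref{main}(i)]
Let $b=b(R)$, so that $R\Gamma(b)\le\pi$. With $\Omega=1+\log n$, put
\[
g(t)=-Rt/2+\int_0^\Omega(1-\cos R\omega t)\,\Pi(d\omega).
\]
By \eqref{levy}, $|g(t)-f(Rt)|\le1/n$. In every configuration, $\norm{[1-\cos R\omega t]}_{(b)}$ is at most $\cosh(R\omega)-1$ by \eqref{mono}, and at most $1+e^{\pi\omega}$ by the definition of $\Gamma$. Using the first bound for $\omega\le1$ and the second for $\omega>1$ gives
\[
\norm{[g]}_{(b)}\le C_R(1+\log\Omega).
\]
Let $Q=X$ be a $(1/n)$-net of the unit ball with at most $(3n)^s$ points. Round each record to $X$, and apply Lemma~\ref{work} to $W(u,z)=g(u^Tz)$. Let $\hat L(\theta)$ be the answer at the net point nearest to $\theta/R$. Since $f$ is $1$-Lipschitz, rounding and truncation add at most $(2R+1)/n$ to the error. \qed
\end{proof}

\subsection{Proof of Theorem \ref{main}(ii)}\label{aL}
We start with a variant of the spectral lower bound of \cite{NTZ}.

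\begin{lemma}\label{spec}
Let $\theta_1,\dots,\theta_{n_1}$ be admissible parameters, and let $0,z_1,\dots,z_{n_2}$ be admissible records. Put $T=(f(\theta_i^Tz_j))_{i,j}/\sqrt{n_1n_2}$. For every integer $1\le K\le\epsilon n$,
\[
25\,\epsilon n\,\cE\ \ge\ \Big(\sum_l\min(l,K)\,\sigma_l(T)^2\Big)^{1/2}\ \ge\ \frac{\sum_{l\le K}\sigma_l(T)}{\sqrt{1+\log K}}.
\]
\end{lemma}
\begin{proof}
The second inequality is Cauchy--Schwarz. For the first, let $w(z)=(f(\theta_i^Tz))_i/\sqrt{n_1}$. By the Eckart--Young theorem, the mean squared distance of the $w(z_j)$ from any subspace of dimension $l-1$ is at least $\sum_{i\ge l}\sigma_i^2$. We can therefore choose records $z^{(1)},\dots,z^{(K)}$ successively so that the distance $d_l$ of $w(z^{(l)})$ from the span of its predecessors satisfies $d_l^2\ge\sum_{i\ge l}\sigma_i^2$. We stop early if this tail sum is zero. Let $e_l$ be the corresponding Gram--Schmidt vectors.

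Put $h=\lfloor1/\epsilon\rfloor$ and draw independent fair bits $\xi_l$. Let $D$ contain $h\xi_l$ copies of $z^{(l)}$ for each $l$, and let all other records be $0$. The error vector $v=((\hat L-L_D)(\theta_i))_i/\sqrt{n_1}$ satisfies $\norm v_2\le\sup|\hat L-L_D|$.

Fix all bits but $\xi_l$. Flipping it replaces $h$ records. As $f(0)=0$, it moves the $e_l$-coordinate of $(L_D(\theta_i))_i/\sqrt{n_1}$ by $hd_l/n$. Let $q_0$ and $q_1$ be the probabilities that $|e_l^Tv|\ge hd_l/(2n)$ for the two values of $\xi_l$. Since $h\epsilon\le1$ and $eh\delta\le0.28$, group privacy gives
\[
1-q_0\le eq_1+0.28,\qquad1-q_1\le eq_0+0.28.
\]
So $(q_0+q_1)/2\ge0.19$, and $h\ge1/(2\epsilon)$ yields $\E|e_l^Tv|\ge d_l/(25\epsilon n)$. By Jensen's inequality, $\E\norm v_2\ge(\sum_ld_l^2)^{1/2}/(25\epsilon n)$. Finally, $\sum_ld_l^2\ge\sum_l\min(l,K)\sigma_l^2$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{main}(ii)]
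Lemma~\ref{spec} with one unit vector $z$ and $\theta=Rz$ gives
\begin{equation}\label{triv}
\cE\ge|f(R)|/(25\epsilon n).
\end{equation}
This settles the case $R\le\pi$, and any bounded range of $\epsilon n$. Now let $R>\pi$ and $b(R)<b<\min\{1,b(R)+\eta\}$, so that $\Gamma(b)>\pi/R$.

\emph{Step 1: a block of large singular values.} Some configuration and some $\omega>0$ give a matrix $E=[e^{\ii\omega t}]$ with $\norm E_{(b)}>e^{\pi\omega/R}$. In each list, form all concatenations of $j$ vectors and divide them by $\sqrt j$. At frequency $j\omega$, the new configuration has the matrix $E^{\otimes j}$. Its norm exceeds $e^{\pi j\omega/R}$ by a factor exponential in $j$, and the logarithm of its rank is $O(j)$. Every nonzero matrix $A$ satisfies
\[
\norm A_{(b)}\le(1+\log\operatorname{rank}A)^b\max_l\,l^b\sigma_l(A).
\]
For large $j$ we therefore obtain a configuration in some $\mathbb R^{s_0}$, a frequency $\omega_0>0$ and an index $k_0$ such that $E(\omega)=[e^{\ii\omega t}]$ satisfies
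\[
\sigma_{k_0}(E(\omega_0))\ge k_0^{-b}e^{\pi\omega_0/R}.
\]
Here $k_0\ge2$, because $\sigma_1\le1$. These objects are now fixed, and the constants $c>0$ below may depend on them.

Let $V$ be the partial isometry formed from the top $k_0$ singular pairs of $E(\omega_0)$, and put $\varphi(\omega)=\tr(V^*E(\omega))$. The matrix $E'(\omega)$ has Frobenius norm at most one, so
\begin{equation}\label{phi}
|\varphi'|\le k_0,\qquad\varphi(\omega_0)\ge k_0^{1-b}e^{\pi\omega_0/R}\ge1.
\end{equation}

\emph{Step 2: mirror images.} For an integer $m$, take the configuration in $\mathbb R^{2ms_0}$ whose lists consist of all vectors
\[
\frac{(u_{i_1},\dots,u_{i_{2m}})}{\sqrt{2m}}\qquad\text{and}\qquad\frac{(z_{j_1},\dots,z_{j_m},-z_{j_{m+1}},\dots,-z_{j_{2m}})}{\sqrt{2m}}.
\]
Brackets now refer to this configuration. For every real $\omega$,
\[
[e^{\ii\omega t}]=E\big(\tfrac\omega{2m}\big)^{\otimes m}\otimes\overline{E\big(\tfrac\omega{2m}\big)}^{\,\otimes m}.
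\]
The matrix $V_m=V^{\otimes m}\otimes\overline V^{\otimes m}$ has operator norm one and rank $K=k_0^{2m}$, and
\begin{equation}\label{pos}
\tr\big(V_m^*[e^{\ii\omega t}]\big)=\big|\varphi\big(\tfrac\omega{2m}\big)\big|^{2m}\ge0\qquad\text{for every real }\omega.
\end{equation}

\emph{Step 3: summing over frequencies.} By \eqref{levy},
\[
f(Rt)=g_0(t)-\int_1^\infty\cos(R\omega t)\,\Pi(d\omega),
\]
where $g_0(t)=-Rt/2+\int_0^1(1-\cos R\omega t)\,\Pi(d\omega)+\Pi((1,\infty))$. By \eqref{mono}, $\norm{[g_0]}_{(1)}\le C_R$. Let $T=[f(Rt)]$. Von Neumann's trace inequality and \eqref{pos} give
\[
\sum_{l\le K}\sigma_l(T)\ge|\tr(V_m^*T)|\ge\frac12\int_1^\infty\big|\varphi\big(\tfrac{R\omega}{2m}\big)\big|^{2m}\,\Pi(d\omega)-C_R.
\]
Let $m$ be large, and keep only the interval $[\omega_m,\omega_m+1]$, where $\omega_m=2m\omega_0/R$. Its $\Pi$-measure is at least $ce^{-\pi\omega_m}/m$. By \eqref{phi}, the integrand on it is at least
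\[
\varphi(\omega_0)^{2m}\Big(1-\frac{k_0R}{2m}\Big)^{2m}\ge cK^{1-b}e^{\pi\omega_m}.
\]
Since $K^{1-b}$ grows exponentially in $m$, we get $\sum_{l\le K}\sigma_l(T)\ge cK^{1-b}/m$ for all large $m$.

Choose the largest $m$ with $K\le\epsilon n$. Then $K>\epsilon n/k_0^2$, and the dimension $2ms_0$ is at most $C\log(\epsilon n)$. Lemma~\ref{spec} gives $\cE\ge c(\epsilon n)^{-b}\log^{-3/2}(\epsilon n)$. As $b<b(R)+\eta$, the claim follows. \qed
\end{proof}

\subsection{Proof of Proposition \ref{pA}}\label{aA}
Write $f(t)=\sum_{j\ge1}a_jt^j$ for $|t|<\pi$, and let $\rho=R/\pi$. Taking logarithms in $\cosh(t/2)=\prod_{l\ge0}(1+t^2/((2l+1)\pi)^2)$ shows that $|a_j|\le2\pi^{-j}$. So the sequence $\Psi(z)=(a_j(\pi R)^{j/2}z^{\otimes j})_{j\ge1}$ has norm at most $2/\sqrt{1-\rho}$. Its average over $D$ has $\ell_2$ sensitivity at most $4/(n\sqrt{1-\rho})$.

Algorithm~\ref{alg} is a post-processing of the Gaussian mechanism for this average, with standard deviation $\sqrt{2\log(2/\delta)}/\epsilon$ times that sensitivity bound. The privacy inequality holds for events that involve finitely many coordinates, and it extends to the product $\sigma$-field by approximation \cite{HRW}.

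Let $\norm{g_j}$ be the maximum of $\langle g_j,u_1\otimes\dots\otimes u_j\rangle$ over unit vectors. Restricting each $u_i$ to a $1/(2j)$-net with at most $(1+4j)^s$ points loses at most a factor of two. Hence $\E\norm{g_j}\le2\sqrt{2js\log(1+4j)}$. On $\Theta_R$, the $j$th term of the noise series has gradient of norm at most $j\rho^{j/2}\norm{g_j}/R$. The expectations of these bounds sum to at most $C_R\sqrt s$. So the series converges in $C^1(\Theta_R)$ almost surely, and the gradient bound follows. The bound on the values holds because the noise vanishes at $0$. \qed

\subsection{Proof of Theorem \ref{fits}}\label{aF}
Suppose that $\tilde L-L_D$ is $\gamma$-Lipschitz on $\Theta_R$ and that $\tilde\theta$ minimizes $\tilde L+r$. With $\theta=\theta_D(r)$, strong convexity gives
\begin{equation}\label{pert}
\tfrac12\|\tilde\theta-\theta\|_2^2\le(L_D+r)(\tilde\theta)-(L_D+r)(\theta)\le\gamma\|\tilde\theta-\theta\|_2.
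\end{equation}
Thus $\|\tilde\theta-\theta\|_2\le2\gamma$. Together with Proposition~\ref{pA}, this proves the claim for $R<\pi$.

\emph{From the loss to the fits.} Let $\hat L$ have uniform error $\alpha$. By compactness, we can choose a data set $\tilde D$ whose loss is uniformly closest to $\hat L$. Then $|L_{\tilde D}-L_D|\le2\alpha$ on $\Theta_R$.

As $f'$ is analytic near $[-R,R]$, there is a polynomial $q$ of degree $d\le C_R\log n$ with $q(0)=0$ and $|q'-f'|\le1/n$ on $[-R,R]$. Replacing $f$ by $q$ turns $L_{\tilde D}-L_D$ into a polynomial. This changes its values by at most $2R/n$ and its gradient by at most $2/n$. Kellogg's inequality \cite{Kellogg} states that a real polynomial of degree at most $d$ that is bounded by one on $\Theta_R$ has gradient norm at most $d^2/R$ there. Hence $L_{\tilde D}-L_D$ has Lipschitz constant at most $C_R(\alpha+1/n)\log^2n$. Release the rule $r\mapsto\theta_{\tilde D}(r)$. By \eqref{pert} and \eqref{triv}, $\cF\le C_R\,\cE\log^2n$.

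\emph{From the fits to the loss.} Let a rule $\hat\theta$ have uniform error $\alpha$. Choose $\tilde D$ to minimize $\sup_r\|\theta_{\tilde D}(r)-\hat\theta(r)\|_2$, which is continuous in $\tilde D$ by \eqref{pert}. The fits of $D$ and $\tilde D$ then differ by at most $2\alpha$.

Let $\norm\theta_2<R-2\alpha$, and take $r=\frac12\norm{\,\cdot-v}_2^2$ with $v=\theta+\nabla L_D(\theta)$. Then $\theta_D(r)=\theta$. So $\tilde\theta=\theta_{\tilde D}(r)$ is an interior point, and
\[
\tilde\theta+\nabla L_{\tilde D}(\tilde\theta)=\theta+\nabla L_D(\theta).
\]
Since $\nabla L_{\tilde D}$ is $\frac14$-Lipschitz, $\norm{\nabla L_{\tilde D}(\theta)-\nabla L_D(\theta)}_2\le5\alpha/2$. On the remaining shell, of width at most $2\alpha$, this norm is at most $2$. Integrating along rays from $0$ gives $|L_{\tilde D}-L_D|\le(3R+4)\alpha$. Releasing $L_{\tilde D}$ shows that $\cE\le(3R+4)\cF$. \qed

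\subsection{Proof of Proposition \ref{pL}}\label{a1}
The proof of Lemma~\ref{spec} does not use the shape of the sets of parameters and records, so the lemma applies here. Let $K=\lfloor\epsilon n\rfloor$, and let $j$ be the smallest positive even integer with $j^j\ge K$. Then $j=o(\log K)$. For large $K$ we have $s\ge j^2$, and so $N=\binom sj\ge K$.

Take as parameters all $\theta$ with exactly $j$ nonzero entries, each equal to $\pm R/j$. Take as records all $z\in\{\pm1\}^s$. For a set $J$ of $j$ coordinates and uniform $z$, the average $\E f(\theta^Tz)\prod_{i\in J}z_i$ vanishes unless $\theta$ has support $J$. In that case, by \eqref{levy}, its modulus is
\[
\lambda=\int_0^\infty\sin^j(R\omega/j)\,\Pi(d\omega)\ge e^{-C_Rj}=K^{-o(1)},
\]
where the inequality comes from the range $1\le R\omega/j\le2$.

Thus $T$ maps $N$ orthonormal characters to vectors with disjoint supports and norm $\lambda/\sqrt N$. It follows that $\sigma_N(T)\ge\lambda/\sqrt N$. Since $\min(l,K)\ge Kl/N$ for $l\le N$, we have $\sum_l\min(l,K)\sigma_l^2\ge K\lambda^2/2$. By Lemma~\ref{spec}, the error is at least $\lambda\sqrt{K/2}/(25\epsilon n)=(\epsilon n)^{-1/2-o(1)}$. \qed

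\end{document}
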